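# Linear Convergence of Successive Linear Programming for Weakly Convex Problems Given by Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a trust region method for minimizing a weakly convex, possibly nonsmooth, function over a closed convex set with nonempty interior. The function is bounded below and known through values and subgradients, and the set is known through a separation oracle. Under an error bound and a finiteness condition on stationary values, both of Luo–Tseng type, the iterates converge R-linearly, with the rate counted in oracle calls. One version solves only linear programs of bounded size. For fixed problem constants, it needs asymptotically $O(n^3\log n)$ calls to halve the error. A version that computes centroids needs $O(n)$ calls, and we show that no deterministic method has a better order in $n$.

## 1 Introduction

This paper extends the linear convergence theory of successive linear programming to nonsmooth objectives and to feasible sets that are given only by an oracle. Ferris and Zavriev [7, Theorem 4.5] proved that a trust region form of the conditional gradient method converges linearly under the assumptions of Luo and Tseng [18]. Their theorem needs a Lipschitz continuous gradient. It also needs an exact minimizer of a linear function over the intersection of the feasible set with a ball, which is a linear program only for polyhedral data. We remove both requirements.

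Later work on this subproblem, or a relaxation of it, also takes its solution as a primitive [8, 14, 21]. For nonsmooth nonconvex problems, linear rates under error bounds are known for proximal methods [6, 16] and for the serious steps of bundle methods [1]. These rates count outer steps and leave out the work inside each step.

Fast rates in terms of oracle calls have required more structure. They are linear for convex problems [15, 20, 22] and, locally, for sharp weakly convex problems [4]. They are nearly linear under quadratic growth and a smooth substructure [5]. The rates in [4, 5], unlike ours, do not depend explicitly on the dimension.

Cutting plane methods have been used for the inner problems of nonconvex algorithms in [3, 11]. If such a method is restarted at every outer step, its standard bound is $O(n\log(1/r))$ calls at radius $r$. Under the Luo–Tseng assumptions this gives $O(n\log^2(1/\epsilon))$ calls in total, so the error bound after $k$ calls is only $\exp(-\Omega(\sqrt{k/n}))$. We know of no earlier linear rate in oracle calls under these assumptions.

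Our main observation is that no restart is needed. When the center or the radius of the trust region changes, the set of promising trial points stays inside a dilate of the previous such set. The dilation factor does not depend on the radius, so a single volume estimate pays for the cuts of the whole run.

The other ingredients are known. Cutting plane models over a box go back to [13, 19], and are used for nonconvex functions in [17]. We convexify cuts adaptively in the manner of [10], and choose trial points as in [15] or [22]. For convex problems, the reuse of the shape of a localizing set from one stage to the next is familiar; see, for example, [12].

The problem is
$$\mathcal P:\quad \inf_{x\in X} f(x).$$
Here $X\subset\mathbb R^n$ is closed and convex with nonempty interior, $f$ is locally Lipschitz on $\mathbb R^n$, and $f_{\rm opt}:=\inf_X f>-\infty$. Let $\partial f$ be the Clarke subdifferential and $\|\cdot\|$ the Euclidean norm. We assume that $f$ is weakly convex on $X$: for some $L\ge0$,
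$$f(u)\ge f(y)+\langle s,u-y\rangle-\tfrac L2\|u-y\|^2\qquad(u,y\in X,\ s\in\partial f(y)).\tag{1}$$
This holds for the objectives of [7], for convex functions, and for their sums. The algorithm does not know $L$.

A *query* at $y$ has one of two outcomes. If $y\in X$, it returns $f(y)$ and some $s\in\partial f(y)$. If $y\notin X$, it returns $a$ with $\langle a,u-y\rangle<0$ for all $u\in X$. If $X$ has empty interior but a known affine hull, everything below can be carried out inside that hull. Arithmetic is assumed to be exact.

With $\mathcal N_X$ denoting the normal cone, put
$$G(x):=\partial f(x)+\mathcal N_X(x),\qquad X_{\rm stat}:=\{x\in X\mid 0\in G(x)\}.$$
The map $G$ has a closed graph, and (1) gives
$$f(u)\ge f(p)+\langle g,u-p\rangle-\tfrac L2\|u-p\|^2\qquad(u,p\in X,\ g\in G(p)).\tag{2}$$

Section 2 studies the subproblem and proves the dilation estimate, Theorem 2.4. Section 3 states the method and bounds its work. Section 4 contains the main result, Theorem 4.3, and a complexity bound that is uniform on bounded level sets. Section 5 treats two special cases, one of which gives the lower bound.

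## 2 Technical Preliminaries

Fix a norm $\|\cdot\|_*$ and a constant $c\geq 1$ with
$$\|h\|_*\le\|h\|\le c\|h\|_*\qquad(h\in\mathbb R^n).$$
The main example is the $\ell_\infty$ norm, with $c=\sqrt n$. Fix $\rho_0>0$ and define
$$\Lambda:=\max\{\rho_0,4L\},\qquad \lambda:=12c^2 .$$

Every query produces a *cut*. An *objective cut* is a triple $(y^i,f(y^i),s^i)$ with $y^i\in X$ and $s^i\in\partial f(y^i)$. A *feasibility cut* is an inequality $\langle a,u-y\rangle\le0$. A *bundle* is a finite set of cuts containing at least one objective cut. Let $Q_0\supset X$ be a given polyhedron, possibly $\mathbb R^n$, and let $Q\supset X$ be the set of points of $Q_0$ that satisfy the feasibility cuts of the bundle.

A *state* consists of a center $x\in X$, a radius $r>0$, a number $\rho\in[\rho_0,\Lambda]$ and a bundle. In a given state, each objective cut defines the affine function
$$\ell_i(u):=f(y^i)+\langle s^i,u-y^i\rangle-f(x)+\tfrac\rho2\left(\|u-x\|^2-\|u-y^i\|^2\right).\tag{3}$$
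This is the linearization at $y^i$ of $f+\frac\rho2\|\cdot-x\|^2-f(x)$. By (1),
$$\ell_i(u)\le f(u)-f(x)+\tfrac\rho2\|u-x\|^2+\tfrac{L-\rho}2\|u-y^i\|^2\qquad(u\in X).\tag{4}$$

Let $m:=\max_i\ell_i$. Our subproblem is
$$\mathcal{LP}(x,r):\qquad \min_u\ m(u)\quad\text{subject to}\quad u\in Q,\quad \|u-x\|_*\le r,$$
and $v$ denotes its optimal value. For a polyhedral norm it is a linear program, whatever $f$ and $X$ are.

When $\rho<L$, the functions $\ell_i$ may fail to be minorants of the function they linearize. We guard against this with the test
$$\ell_i(x)\le-\tfrac\rho4\|x-y^i\|^2\qquad\text{for all } i.\tag{5}$$
Taking $u=x$ in (4) gives the following fact.

**Lemma 2.1** *Every state with $\rho\ge2L$ satisfies (5).*

The next lemma shows that (5) makes the subproblem a reliable test of near stationarity even when $\rho<L$.

**Lemma 2.2** *Suppose that a state satisfies (5) and $v\ge-2\rho r^2$. Then there are $p\in X$ and $g\in G(p)$ with*
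$$\|p-x\|\le4r,\qquad \|g\|\le8\Lambda r,\qquad 0\le f(x)-f(p)\le24\Lambda r^2 .\tag{6}$$

**Proof** By the minimax theorem, some convex combination $\ell=\sum_i\alpha_i\ell_i$ satisfies $\ell\ge-2\rho r^2$ on the feasible set of $\mathcal{LP}(x,r)$. Evaluating at $x$ and using (5), we get
$$\ell(x)\le0,\qquad \sum_i\alpha_i\|x-y^i\|^2\le8r^2 .\tag{7}$$

Let $u\in X$ and $t=\|u-x\|$. If $t\le r$, then $\ell(u)\ge-2\rho r^2$. If $t>r$, then $x+(r/t)(u-x)$ is feasible for $\mathcal{LP}(x,r)$, and $\ell(x)\le0$ yields $\ell(u)\ge-2\rho rt$. In both cases
$$\ell(u)\ge-2\rho r^2-\tfrac\rho2t^2 .$$
By (7), $\sum_i\alpha_i\|u-y^i\|^2\le2t^2+16r^2$. Replace $L$ by $\Lambda$ in (4) and average with the weights $\alpha_i$. Since $\rho\le\Lambda$, this gives
$$f(u)-f(x)\ge-2\rho r^2-\rho t^2-(\Lambda-\rho)(t^2+8r^2)\ge-\Lambda t^2-8\Lambda r^2 .$$
Thus $\Phi:=f+\Lambda\|\cdot-x\|^2$ is at least $f(x)-8\Lambda r^2$ on $X$.

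By (1), $\Phi$ is strongly convex on $X$ with modulus $2\Lambda-L\ge\Lambda$. Its minimizer $p$ over $X$ therefore satisfies
$$\tfrac\Lambda2\|p-x\|^2\le\Phi(x)-\Phi(p)\le8\Lambda r^2 .$$
Hence $\|p-x\|\le4r$ and $0\le f(x)-f(p)\le8\Lambda r^2+16\Lambda r^2$. The optimality condition for $p$ [2, Section 2.4] shows that $g:=2\Lambda(x-p)$ lies in $G(p)$. $\square$

When $v<-2\rho r^2$, we look for a better point in the *localizer*
$$P:=\{u\in Q\mid \|u-x\|_*\le r,\ m(u)\le-\rho r^2\}.$$
Call a point $w$ *deep* for the state if
$$w\in Q,\qquad \|w-x\|_*\le\tfrac34r,\qquad m(w)\le-\tfrac32\rho r^2 .$$
Suppose that (5) holds, that $v<-2\rho r^2$, and that $\hat u$ solves $\mathcal{LP}(x,r)$. Then $m(x)\le0$, so by convexity
$$w:=x+\tfrac34(\hat u-x)\tag{8}$$
is deep. A deep point remains deep when cuts are deleted from the bundle.

**Lemma 2.3** *Let $E$ be a bounded set and $r_{\max}>0$. There is $c_E>0$ such that $\operatorname{vol}P\ge c_Er^{2n}$ for every state that has a deep point, has $r\le r_{\max}$, and has $x$ and all the $y^i$ in $E$.*

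**Proof** Fix a closed ball $B\subset X$ of positive radius. Let $D$ be the diameter of $E\cup B$, and let $H:=\max_Bf-f_{\rm opt}+\Lambda D^2$. By (4), $m\le H$ on $B$. Put
$$\tau:=\min\left\{\frac16,\ \frac r{4D},\ \frac{\rho_0r^2}{4H}\right\}.$$
If $w$ is deep and $u\in B$, then $u_\tau:=w+\tau(u-w)$ lies in $Q$, and
$$\|u_\tau-x\|_*\le\tfrac34r+\tau D\le r,\qquad m(u_\tau)\le-\tfrac54\rho r^2+\tau H\le-\rho r^2 .$$
So $P\supset w+\tau(B-w)$. Since $r\le r_{\max}$, the number $\tau$ is at least a fixed positive multiple of $r^2$. $\square$

The following estimate is the key to the paper. Its factor $\lambda$ is independent of $r$, $f$, $X$ and the shape of $P$.

**Theorem 2.4** *Let $w$ be deep for a state with center $x$, radius $r$ and localizer $P$. Consider a second state with the same $\rho$, whose bundle contains the first bundle, and whose center and radius satisfy*
$$\|x'-x\|_*\le r,\qquad f(x')\le f(x),\qquad r'\le2r .$$
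*Then its localizer satisfies $P'\subset w+\lambda(P-w)$.*

**Proof** Primes refer to the second state. Let $u\in P'$. Then $u\in Q$ and $\|u-x\|_*\le3r$. For each objective cut of the first bundle, (3) gives
$$\ell_i(u)=\ell_i'(u)+f(x')-f(x)+\tfrac\rho2\left(\|u-x\|^2-\|u-x'\|^2\right)\le\tfrac\rho2\|u-x\|^2 .$$
Hence $m(u)\le\frac92c^2\rho r^2$.

Let $\tau=1/\lambda$ and $u_\tau=w+\tau(u-w)\in Q$. Since $c\ge1$,
$$\|u_\tau-x\|_*\le\left(\tfrac34+\tfrac94\tau\right)r\le r,\qquad m(u_\tau)\le\left(-\tfrac32+\tau\left(\tfrac32+\tfrac92c^2\right)\right)\rho r^2\le-\rho r^2 .$$
Therefore $u_\tau\in P$. $\square$

We also need two classical facts about central cuts. The first is due to Grünbaum [9]. The second is due, apart from the constant, to Yamnitsky and Levin [22]; we include its short proof.

**Lemma 2.5** *Let $S\subset\mathbb R^n$ be a convex body with centroid $b$. Let $\alpha$ be a nonconstant affine function, and put $S^-:=\{u\in S\mid\alpha(u)\le\alpha(b)\}$.*

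*i. $\operatorname{vol}S^-\le(1-1/e)\operatorname{vol}S\le e^{-2/5}\operatorname{vol}S$.*

*ii. If $S$ is a simplex given by its vertices, one can compute in $O(n^2)$ operations a simplex $S'\supset S^-$ with*
$$\log\operatorname{vol}S'\le\log\operatorname{vol}S-\frac1{4(n+1)^2}.$$

**Proof of ii** Number the vertices $b^0,\dots,b^n$ so that $b^0$ minimizes $\alpha$, and put
$$a_i:=\frac{\alpha(b^i)-\alpha(b^0)}{\alpha(b)-\alpha(b^0)}\ge0\qquad(i=1,\dots,n).$$
Then $\sum_i a_i=n+1$. In the coordinates $u=b^0+\sum_i\xi_i(b^i-b^0)$, the set $S^-$ is described by $\xi\ge0$, $\sum_i\xi_i\le1$ and $\sum_i a_i\xi_i\le1$.

Let $t=1/(2(n+1)^2)$. The simplex
$$S':=\Big\{\xi\ge0\ \Big|\ \sum_i\big(1+t(a_i-1)\big)\xi_i\le1\Big\}$$
contains $S^-$. Its vertices are $b^0$ and the points $b^0+(b^i-b^0)/(1+t(a_i-1))$. We have $\sum_i(a_i-1)=1$ and $\sum_i(a_i-1)^2\le(n+1)^2$. Since $\log(1+s)\ge s-s^2$ for $s\ge-\frac12$,
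$$\log\frac{\operatorname{vol}S}{\operatorname{vol}S'}=\sum_i\log\big(1+t(a_i-1)\big)\ge t-t^2(n+1)^2=\frac1{4(n+1)^2}.\qquad\square$$

## 3 The Sequential Linearization Method with Cuts

The method first tries the solution of $\mathcal{LP}(x,r)$, using the decrease test of [7]. If that point fails, it tries the centroid of a convex body $S\supset P$. There are two rules for choosing $S$.

- The *centroid rule* takes $S=P$ and allows any norm. For this rule let $\gamma:=2/5$.
- The *simplex rule* maintains a simplex $S$. It requires the unit ball of $\|\cdot\|_*$ to be given by finitely many linear inequalities. For this rule let $\gamma:=1/(4(n+1)^2)$.

**Algorithm CSLP**

**Parameters** $\rho_0,r_0>0$, one of the two rules, and a simplex $S_0$ containing the unit ball of $\|\cdot\|_*$.

**Input** $x^1\in X$.

**Step 0** Set $x:=x^1$, $r:=r_0$ and $\rho:=\rho_0$. Let the bundle consist of the objective cut at $x$.

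**Step 1** If (5) fails, set $\rho:=2\rho$ and go to Step 1.

**Step 2** Solve $\mathcal{LP}(x,r)$, obtaining $\hat u$ and $v$. If $v\ge-2\rho r^2$, set $r:=r/2$ (a *reduction*) and go to Step 1.

**Step 3** Under the centroid rule, set $S:=P$. Under the simplex rule, do the following.

- (a) If Step 3 has not been reached before with the present $\rho$, set $S:=x+rS_0$. Otherwise, if a descent step or a reduction has occurred since Step 3 was last reached, set $S:=w+\lambda(S-w)$, using the point $w$ stored then.
- (b) While some nonconstant inequality $\alpha(u)\le0$ in the definition of $P$ has $\alpha\ge0$ at the centroid of $S$, replace $S$ by the simplex $S'$ of Lemma 2.5(ii).
- (c) For each facet inequality of $S$, select at most $n$ of the inequalities defining $P$ that together imply it. Delete all cuts except the selected ones and the objective cut at $x$.

Under either rule, let $y$ be the centroid of $S$, and store the point $w$ given by (8).

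**Step 4** Query $\hat u$. If $\hat u\in X$ and $f(x)-f(\hat u)\ge\rho r^2$, set $y:=\hat u$; otherwise query $y$. Add the cut at $y$ to the bundle. If $y\in X$ and $f(x)-f(y)\ge\rho r^2$, set $x:=y$ and $r:=2r$ (a *descent step*). Otherwise leave $x$ and $r$ unchanged (a *null step*). Go to Step 1.

An *iteration* begins at each visit to Step 1, and $x^k$ is the center at the start of iteration $k$. An iteration that reaches Step 3 is a *trial*. Each iteration makes at most two queries.

The selection in Step 3(c) is made by maximizing the left side of the facet inequality over $P$ and taking a basic optimal dual solution. So under the simplex rule an iteration solves at most $n+2$ linear programs. Each has at most $n+1$ variables and at most $n^2+n+2$ cuts, in addition to the inequalities for $Q_0$ and the trust region.

By Lemma 2.1, $\rho$ stays in $[\rho_0,\Lambda]$. A descent step at radius $r$ lowers $f$ by at least $\rho_0r^2$. Hence, if $f(x^1)\le\nu$, all radii are at most
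$$r_{\max}:=\max\left\{r_0,\ 2\sqrt{(\nu-f_{\rm opt})/\rho_0}\right\}.$$

**Lemma 3.1** *The algorithm is well defined, and at the end of Step 3 we have $y\in P\subset S$. Let $V$ and $V'$ be the values of $\log\operatorname{vol}S$ at the end of Step 3 in two successive trials with the same $\rho$.*

*i. If no descent step or reduction occurs between these two moments, then $V'\le V-\gamma$.*

*ii. Otherwise, $V'\le V+n\log\lambda$.*

**Proof** In every trial the point (8) is deep, so $P$ has positive volume by Lemma 2.3. We argue by induction on the trials. In the first trial with a given $\rho$, we have $P\subset x+rS_0$.

Now take two successive trials with the same $\rho$. Let $P$, $S$, $w$ and $y$ be as at the end of Step 3 of the first, and let $P'$ be the localizer when the second enters Step 3. No cut is deleted between these moments. At most one descent step occurs, and it moves the center within the trust region. In case ii, Theorem 2.4 therefore gives
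$$P'\subset w+\lambda(P-w)\subset w+\lambda(S-w).$$
In case i, we have $P'\subset P\subset S$. So under the simplex rule, the simplex contains the localizer after Step 3(a).

Each update in Step 3(b) preserves this inclusion and lowers $\log\operatorname{vol}S$ by at least $\gamma$. The loop therefore ends, and it ends with the centroid in the localizer. Step 3(c) preserves the inclusion by construction, and can only enlarge the localizer. This proves the first assertion, and it proves ii for both rules.

In case i the first trial was a null step. If $y\notin X$, the new feasibility cut holds with equality at $y$. If $y\in X$, the new objective cut satisfies
$$\ell_i(y)=f(y)-f(x)+\tfrac\rho2\|y-x\|^2>-\rho r^2,$$
and $\ell_i$ is nonconstant because $P'\ne\emptyset$. In either case, a nonconstant inequality $\alpha\le0$ defining $P'$ has $\alpha(y)\ge0$. Under the centroid rule, i follows from Lemma 2.5(i). Under the simplex rule, Step 3(b) performs at least one update. $\square$

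Define
$$W:=\frac n\gamma\log\lambda .\tag{9}$$
Note that $W\ge2$. The next result shows that each change of center or radius costs $O(W)$ iterations on average.

**Proposition 3.2** *Let $f(x^1)\le\nu$. Suppose that during the first $K$ iterations the centers lie in a bounded set $E_0$ and the radii are at least $r_{\min}$. Let $M$ be the number of descent steps and reductions in these iterations. Then*
$$K\le2WM+\frac\Lambda{\rho_0}W\log_2\frac{r_0}{r_{\min}}+C,\tag{10}$$
*where $C$ depends only on $\mathcal P$, the parameters, $\nu$ and $E_0$. The number of updates in Step 3(b) obeys the same bound.*

**Proof** Let $R$ be the number of times that $\rho$ is doubled. Then $R+1\le2^R\le\Lambda/\rho_0$. Divide the trials into at most $R+1$ blocks according to the value of $\rho$.

At the start of a block, $\operatorname{vol}S\le\operatorname{vol}(r_{\max}S_0)$. All points $y^i$ lie within distance $cr_{\max}$ of $E_0$, so Lemma 2.3 gives $\operatorname{vol}S\ge c_Er_{\min}^{2n}$ in every trial. The logarithms of these two bounds differ by at most $2n\log(r_0/r_{\min})+C'$, for some constant $C'\ge0$.

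Case ii of Lemma 3.1 occurs at most $M$ times. If case i occurs $Z$ times, summing over the blocks gives
$$\gamma Z\le Mn\log\lambda+(R+1)\big(2n\log(r_0/r_{\min})+C'\big).$$
The same inequality holds with $Z$ replaced by the number of updates in Step 3(b), since each lowers $\log\operatorname{vol}S$ by at least $\gamma$.

There are at most $Z+M+R+1$ trials, and at most $M+R$ other iterations. Now (10) follows from $W\ge2$ and $2\log2\le\log\lambda$. $\square$

## 4 General Case: Convergence Theory

Every radius is $r_0$ times an integer power of $2$. Put $t_j:=2^{-j}r_0$ for $j=0,1,\dots$. Our first convergence result uses only the standing assumptions of Section 1.

**Theorem 4.1** *In every run of CSLP the radius tends to zero. Let $K_j$ be the first iteration that halves the radius $t_j$, and let $z^j:=x^{K_j}$. Then every cluster point of $\{z^j\}$ is stationary.*

**Proof** There are infinitely many iterations that are descent steps or reductions, since otherwise (10) would bound the number of iterations. The squares of the radii at descent steps are summable, because $f_{\rm opt}>-\infty$. Only descent steps increase the radius, and they double it. So the radius tends to zero, and $K_0<K_1<\cdots$ are well defined.

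Lemma 2.2 applies at iteration $K_j$. It gives $p^j\in X$ and $g^j\in G(p^j)$ with
$$\|p^j-z^j\|\le4t_j,\qquad\|g^j\|\le8\Lambda t_j,\qquad0\le f(z^j)-f(p^j)\le24\Lambda t_j^2 .\tag{11}$$
The last assertion follows because $G$ has a closed graph. $\square$

For the rate we use the conditions of Luo and Tseng [18], in a form that makes sense for nonsmooth $f$ (compare [1, 6]).

**Assumption A1.** Each $\nu\ge f_{\rm opt}$ admits $\kappa,\eta>0$ such that
$$\operatorname{dist}(x,X_{\rm stat})\le\kappa\|g\|$$
whenever $x\in X$, $f(x)\le\nu$, $g\in G(x)$ and $\|g\|\le\eta$.

**Assumption A2.** For each $\nu$, the function $f$ takes only finitely many values on $\{x\in X_{\rm stat}\mid f(x)\le\nu\}$.

Suppose that $f$ is continuously differentiable and $g\in G(x)$, and let $\pi_X$ be the projection onto $X$. Then $x=\pi_X(x+g-\nabla f(x))$, so
$$\|x-\pi_X(x-\nabla f(x))\|\le\|g\| .$$
Thus the error bound assumed in [7] implies A1 with the same constants. Assumption A2 is the same as in [7].

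**Lemma 4.2** *Let A1 hold and let $\nu\ge f_{\rm opt}$. There is $\bar r>0$ with the following property. At every reduction with $f(x)\le\nu$ and $r\le\bar r$, some $\hat x\in X_{\rm stat}$ satisfies $f(\hat x)\le\nu+1$ and*
$$\|x-\hat x\|\le8(1+\kappa\Lambda)r,\qquad|f(x)-f(\hat x)|\le32\Lambda(1+\kappa\Lambda)^2r^2 .$$

**Proof** Choose $\bar r$ with $8\Lambda\bar r\le\eta$ and $32\Lambda(1+\kappa\Lambda)^2\bar r^2\le1$. Take $p$ and $g$ from Lemma 2.2. Since $f(p)\le\nu$ and $X_{\rm stat}$ is closed, A1 gives $\hat x\in X_{\rm stat}$ with $\|p-\hat x\|\le8\kappa\Lambda r$.

Apply (2) at $p$ with the vector $g$, and at $\hat x$ with the vector $0$. Using $L\le\Lambda$, we obtain
$$-32\kappa^2\Lambda^3r^2\le f(p)-f(\hat x)\le\left(64\kappa\Lambda^2+32\kappa^2\Lambda^3\right)r^2 .$$
Combining this with (6) proves the two estimates. The choice of $\bar r$ then gives $f(\hat x)\le\nu+1$. $\square$

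We can now prove the main result. The index $k$ counts all iterations, including null steps, and each iteration makes at most two queries.

**Theorem 4.3** *Let A1 and A2 hold, let $\nu\ge f_{\rm opt}$, and let $\kappa$ be the corresponding constant in A1. With $W$ given by (9), put*
$$N:=128\,\frac\Lambda{\rho_0}(1+\kappa\Lambda)^2,\qquad T:=5NW .$$
*In every run of CSLP with $f(x^1)\le\nu$, the centers converge to a point $x^*\in X_{\rm stat}$. There is a constant $C$, depending on the run, such that for all $k$*
$$\|x^k-x^*\|\le C\,2^{-k/T},\qquad0\le f(x^k)-f(x^*)\le C\,4^{-k/T}.$$
*Under the simplex rule, reaching $\|x^k-x^*\|\le\epsilon$ takes at most $T\log_2(1/\epsilon)+O(1)$ updates in Step 3(b) as $\epsilon\to0$.*

**Proof** The values $f(x^k)$ are nonincreasing and converge to some $f_*\ge f_{\rm opt}$. For large $j$, Lemma 4.2 gives stationary points $\hat x^j$ with $f(\hat x^j)\le\nu+1$ and
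$$|f(z^j)-f(\hat x^j)|\le32\Lambda(1+\kappa\Lambda)^2t_j^2=N\rho_0t_{j+1}^2 .$$
Thus $f(\hat x^j)\to f_*$. By A2, $f(\hat x^j)=f_*$ for all large $j$. Hence there is $j_0$ such that
$$f(z^j)-f_*\le N\rho_0t_{j+1}^2\qquad(j\ge j_0).\tag{12}$$

Fix $j\ge j_0$ and consider the iterations $k$ with $K_j<k\le K_{j+1}$. Their radii are at least $t_{j+1}$. Summing over the descent steps among them, (12) gives $\sum r^2\le Nt_{j+1}^2$. So there are at most $N$ such steps, and their radii satisfy $\sum r\le Nt_{j+1}$. The radius equals $t_{j+1}$ at the start of both the first and the last of these iterations. The number of reductions among them therefore exceeds the number of descent steps by exactly one.

A descent step at radius $r$ has Euclidean length at most $cr$. Consequently $\{x^k\}$ converges to some $x^*$, and for $j\ge j_0$ and $k>K_j$,
$$\|x^k-x^*\|\le cN\sum_{i>j}t_i=cNt_j,\qquad0\le f(x^k)-f_*\le N\rho_0t_{j+1}^2 .\tag{13}$$
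By continuity $f(x^*)=f_*$, and by Theorem 4.1, $x^*\in X_{\rm stat}$.

The centers are bounded, so Proposition 3.2 applies with one constant for the whole run. Among the first $K_j$ iterations we have $M\le(2N+1)j+O(1)$, and we may take $r_{\min}=t_j$. Since $N\ge128\Lambda/\rho_0\ge128$,
$$K_j\le W\left(4N+2+\Lambda/\rho_0\right)j+O(1)\le Tj+O(1).$$
The number of updates in Step 3(b) obeys the same bound. If $K_j<k\le K_{j+1}$, it follows that $j\ge k/T-O(1)$. All the assertions now follow from (13). $\square$

For fixed $\rho_0$, $L$ and $\kappa$, the number $T$ of iterations needed to halve the error has the following order.

| Rule | Norm | $T$ |
|---|---|---|
| simplex | $\ell_\infty$ | $O(n^3\log n)$ |
| centroid | $\ell_\infty$ | $O(n\log n)$ |
| centroid | Euclidean | $O(n)$ |

Only the first line describes a method built entirely from linear programs and linear algebra. Exact centroids are expensive, so the other two lines are statements about queries.

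The rates are R-linear, whereas [7] gives a Q-linear rate for the values at its outer iterations. A Q-linear rate in $k$ cannot be expected here, since a null step leaves the center unchanged.

Assumptions A1 and A2 enter the proof only through (12). For bounded runs they can be replaced by the Kurdyka–Łojasiewicz inequality with exponent $1/2$, whose relation to the Luo–Tseng conditions is studied in [16].

**Corollary 4.4** *Suppose that each $\bar x\in X_{\rm stat}$ has a neighborhood $U$ and a constant $\mu$ such that $f(p)-f(\bar x)\le\mu\|g\|^2$ for all $p\in U\cap X$ and $g\in G(p)$. Then the conclusions of Theorem 4.3 hold for every run with bounded centers, with $T$ depending on the run.*

**Proof** By (11), the cluster points of $\{p^j\}$ form a compact set of stationary points on which $f=f_*$. Cover this set by finitely many of the neighborhoods $U$, and let $\mu$ be the largest of their constants. For large $j$, (11) gives
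$$f(z^j)-f_*\le(24\Lambda+64\mu\Lambda^2)t_j^2 .$$
This is (12) for a suitable $N\ge128\Lambda/\rho_0$. The rest of the proof is unchanged. $\square$

The constant $C$ in Theorem 4.3 depends on the run, because the centers may pass close to other stationary points first. The time needed to come near the stationary set has a bound that does not.

**Theorem 4.5** *Let A1 and A2 hold, and let $X_\nu:=\{x\in X\mid f(x)\le\nu\}$ be nonempty and bounded. There is a constant $C$ with the following property. For every $x^1\in X_\nu$ and every $\epsilon\in(0,\frac12]$, some $k\le C\log(1/\epsilon)$ satisfies $\operatorname{dist}(x^k,X_{\rm stat})\le\epsilon$.*

**Proof** All constants in this proof are independent of $x^1$, $j$ and $\epsilon$. By Lemma 4.2, $\operatorname{dist}(z^j,X_{\rm stat})\le8(1+\kappa\Lambda)t_j$ once $t_j\le\bar r$. So it suffices to prove that $K_j=O(j)$ for $j\ge1$.

Let $\mathcal V$ be the set of values of $f$ at stationary points with $f\le\nu+1$. It is finite by A2, and nonempty because $f$ attains its minimum on $X_\nu$. Put $\psi(s):=\operatorname{dist}(s,\mathcal V)+t_j^2$. Then
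$$\int_{f_{\rm opt}}^{\nu}\frac{ds}{\psi(s)}\le2|\mathcal V|\log\left(1+\frac{\nu+1-f_{\rm opt}}{t_j^2}\right)=O(j).\tag{14}$$

Consider the first $K_j$ iterations, in which all radii are at least $t_j$. There is a constant $C_1$ such that $\psi(f(x))\le C_1r^2$ at every reduction. For $r\le\bar r$ this follows from Lemma 4.2. For $r>\bar r$ it follows from $\operatorname{dist}(f(x),\mathcal V)\le\nu+1-f_{\rm opt}$.

Suppose that a reduction at center $x$ and radius $r$ is followed by $l\ge1$ descent steps before the next reduction. The last of these steps has radius $2^{l-2}r$, so together they lower $f$ by some $\Delta\ge\rho_04^{l-2}r^2$. Since $\psi$ is 1-Lipschitz,
$$\int_{f(x)-\Delta}^{f(x)}\frac{ds}{\psi(s)}\ge\log\left(1+\frac{\Delta}{C_1r^2}\right)\ge\log\left(1+\frac{\rho_04^{l-2}}{C_1}\right)\ge C_2\,l,$$
where $C_2>0$ does not depend on $l$.

These intervals of integration do not overlap. Before the first reduction there are $O(1)$ descent steps, because the radius is bounded by $r_{\max}$. So by (14) there are $O(j)$ descent steps in all. The number of reductions exceeds this number by $j+1$. Proposition 3.2, with $E_0=X_\nu$, now gives $K_j=O(j)$. $\square$

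## 5 Special Cases: Smooth Polyhedral Problems and Strongly Convex Problems

Suppose first that $X=Q_0$ is an explicit polyhedron, that $\nabla f$ is Lipschitz on $X$ with constant $L'$, and that $\rho_0\ge c^2L'/2$. The bundle always contains the cut at $x$. Hence in every trial
$$f(\hat u)-f(x)\le m(\hat u)+\tfrac12L'c^2r^2\le-\rho r^2 .$$
No null step occurs, and every step goes to a solution of the subproblem, as in [7]. For such problems Step 3 is superfluous, and we claim no gain over [7]. The gain is for nonsmooth objectives and for sets whose subproblems cannot be solved exactly.

In that generality, the factor $n$ in $T$ cannot be avoided. Let $X=\mathbb R^n$ and let $f-\frac12\|\cdot\|^2$ be convex. Then (1) holds with $L=0$, A1 holds with $\kappa=1$, and A2 is trivial. We adapt the resisting oracle of Nemirovski and Yudin [20] so that a single function of this kind is hard at every accuracy.

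**Theorem 5.1** *For every deterministic method there are a function $f:\mathbb R^n\to\mathbb R$ with $f-\frac12\|\cdot\|^2$ convex, and a choice of subgradients, such that the $k$th query point $y$ and the minimizer $x^*$ satisfy*
$$\|y-x^*\|\ge\tfrac{14}{15}\,16^{-(k-1)/n}\qquad\text{for all }k.$$

**Proof** We may assume that no query is repeated. For $j\ge0$ let $\tau_j=16^{-j}$. Given sign vectors $\sigma^j\in\{-1,1\}^n$, to be chosen below, set $b^0=0$, $a_0=0$ and
$$b^{j+1}=b^j-\tau_j\sigma^j,\qquad a_{j+1}=a_j+n\tau_j^2,$$
$$h_j(u)=a_j+\tfrac12\|u-b^j\|^2+2n\tau_j\|u-b^{j+1}\|_\infty,\qquad f=\sup_jh_j .$$
Then $f$ is finite and $f-\frac12\|\cdot\|^2$ is convex.

Write $\delta=\|u-b^{j+1}\|_\infty$. Expanding the square gives
$$h_j(u)-h_{j+1}(u)=\langle b^{j+1}-b^j,u-b^{j+1}\rangle+2n\tau_j\delta-\tfrac12n\tau_j^2-\tfrac18n\tau_j\|u-b^{j+2}\|_\infty .$$
The inner product is at most $n\tau_j\delta$ in absolute value, and $\|u-b^{j+2}\|_\infty\le\delta+\tau_j/16$. Therefore
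$$h_j(u)>h_{j+1}(u)\ \text{ if }\delta\ge\tau_j,\qquad h_j(u)<h_{j+1}(u)\ \text{ if }\delta<\tau_j/6 .\tag{15}$$

Let $x^*=\lim b^j$ and $a_\infty=\lim a_j$. Since $\|x^*-b^{j+1}\|_\infty\le\tau_j/15$, (15) shows that $h_j(x^*)$ increases with $j$. Hence $f(x^*)=a_\infty$. For every $u$ we have $f(u)\ge\lim_jh_j(u)=a_\infty+\frac12\|u-x^*\|^2$. So $x^*$ is the minimizer of $f$.

We fix the $n$ entries of $\sigma^j$ one at a time, during queries $jn+1,\dots,(j+1)n$. Given such a query $y$, take an unfixed index $i$ that maximizes $|y_i-b^j_i|$. Choose $\sigma^j_i$ so that $\sigma_i^j(y_i-b_i^j)\ge0$. Then, whatever signs are chosen later,
$$|y_i-b_i^{j+1}|=|y_i-b_i^j|+\tau_j\ge|y_l-b_l^{j+1}|\qquad\text{for every unfixed }l .$$
So $h_j(y)$ and a subgradient of $h_j$ at $y$ are determined by the signs already fixed. Moreover, $\|y-b^{j+1}\|_\infty\ge\tau_j$.

By induction, $\|y-b^{j'+1}\|_\infty\ge\tau_{j'}$ for all $j'\ge j$. Now (15) gives $f(y)=\max_{j'\le j}h_{j'}(y)$. The oracle returns this value, together with a subgradient of a maximizing $h_{j'}$ that is determined by the fixed signs. This answer is correct for the final function $f$.

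Finally, $\|y-x^*\|\ge\tau_j-\tau_j/15$, and $j\le(k-1)/n$. $\square$

Thus every deterministic method needs, in the worst case, at least $n/4$ queries per halving of the error at its query points. The centroid rule with the Euclidean norm attains this order. We do not claim that the dependence of $T$ on $\kappa$ and $L$ is optimal, and we have not tested the method numerically.

## References

[1] F. Atenas, C. Sagastizábal, P. J. S. Silva, and M. Solodov. A unified analysis of descent sequences in weakly convex optimization, including convergence rates for bundle methods. *SIAM Journal on Optimization*, 33:89–115, 2023.

[2] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, New York, 1983.

[3] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. In *Advances in Neural Information Processing Systems 35*, 2022.

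[4] D. Davis, D. Drusvyatskiy, K. J. MacPhee, and C. Paquette. Subgradient methods for sharp weakly convex functions. *Journal of Optimization Theory and Applications*, 179:962–982, 2018.

[5] D. Davis and L. Jiang. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. *Foundations of Computational Mathematics*, 25, 2025.

[6] D. Drusvyatskiy and A. S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. *Mathematics of Operations Research*, 43:919–948, 2018.

[7] M. C. Ferris and S. K. Zavriev. The linear convergence of a successive linear programming algorithm. Technical report, Computer Sciences Department, University of Wisconsin, Madison, 1996.

[8] D. Garber and E. Hazan. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. *SIAM Journal on Optimization*, 26:1493–1528, 2016.

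[9] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10:1257–1261, 1960.

[10] W. Hare and C. Sagastizábal. A redistributed proximal bundle method for nonconvex optimization. *SIAM Journal on Optimization*, 20:2442–2473, 2010.

[11] O. Hinder. Cutting plane methods can be extended into nonconvex optimization. In *Proceedings of the 31st Conference on Learning Theory*, 2018.

[12] A. T. Kalai and S. Vempala. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 31:253–266, 2006.

[13] J. E. Kelley. The cutting-plane method for solving convex programs. *Journal of the Society for Industrial and Applied Mathematics*, 8:703–712, 1960.

[14] J. N. Kolzenburg and P. Richtárik. An adaptive short-step variant of BroxGD with linear convergence under quadratic growth. arXiv:2611.11354, 2026.

[15] A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 6:286–290, 1965.

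[16] G. Li and T. K. Pong. Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. *Foundations of Computational Mathematics*, 18:1199–1232, 2018.

[17] S. Liu, A. Eberhard, and Y. Luo. A version of bundle method with linear programming. arXiv:1502.01787, 2015.

[18] Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: A general approach. *Annals of Operations Research*, 46:157–178, 1993.

[19] R. E. Marsten, W. W. Hogan, and J. W. Blankenship. The boxstep method for large-scale optimization. *Operations Research*, 23:389–405, 1975.

[20] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[21] P. Richtárik and A. Mahran. Local LMO is secretly a projection method! arXiv:2609.33383, 2026.

[22] B. Yamnitsky and L. A. Levin. An old linear programming algorithm runs in polynomial time. In *Proceedings of the 23rd Annual Symposium on Foundations of Computer Science*, pages 327–328, 1982.
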